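# On the Optimal Gain-Factor of Polynomial-Time Estimation Under Sparse Representation Modeling Over a Non-Unitary Dictionary

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bernoulli–Gaussian representation over a unitary dictionary can be estimated by scalar shrinkage. Turek, Yavneh, Protter and Elad showed that, for every measurement, the posterior errors of the MMSE and MAP estimators are then at most about $2\ln(1/G)$ times the error of an oracle that knows the support. Here $G$ is a small parameter, proportional to the prior odds of an atom. In this work we determine what remains of this guarantee when the atoms are normalized and the least eigenvalue of their Gram matrix is at least $1-\delta$. Errors are measured on the representation, in the worst case over the dictionary and the measurement. We let $G\to0$, fixing $\delta\in(0,1]$ and the coefficient and noise variances $\sigma_x^2,\sigma^2$, and write $\lambda=1-\delta\sigma_x^2/(\sigma_x^2+\sigma^2)$. We show that Basis Pursuit with a ridge term is within a factor $(2+o(1))\lambda^{-2}\ln(1/G)$ of the oracle. Our main result is that, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time estimator improves the leading constant, even if it is compared with the MMSE estimator instead of the oracle. The exact MAP estimator does much worse: its worst-case factor relative to the oracle has order $G^{-(1-\lambda)}\ln(1/G)$.

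*Keywords:* Sparse representations, MMSE, MAP, Basis Pursuit, Oracle, Hardness of approximation

## 1. Introduction

A basic task in signal processing is to recover a sparse vector $x$ from a measurement $y=Dx+v$, where $D$ is a known dictionary and $v$ is white Gaussian noise. Given a prior on $x$, two natural estimators are the Minimum-Mean-Squared-Error (MMSE) estimator, which averages over all supports, and the Maximum A-Posteriori (MAP) estimator, which selects the most probable one. Both involve exponentially many supports, and sparse approximation is NP-hard in general [2]. In practice one uses substitutes such as Basis Pursuit (BP) [3].

For unitary $D$, Turek, Yavneh, Protter and Elad [1] gave closed forms for both estimators and compared them with an oracle that is told the support. Their comparison holds conditionally on each measurement $y$, in every dimension. For small $G$, the error ratio, or *gain-factor*, is at most $1+2\ln(1/(4G))$ for MMSE and $1+2\ln(1/G)$ for MAP. This raises two questions for other dictionaries. Which gain-factor can be attained efficiently, and how closely can an efficient estimator approach the MMSE?

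Near-oracle guarantees for pursuit algorithms [5, 6] hold with high probability over the noise, under restricted isometry or coherence assumptions. The posterior can be sampled efficiently when the spectrum of $D^TD$ is narrow enough [9, 10], and for data drawn from the model with suitable random dictionaries [11]. On the negative side, Zhang, Wainwright and Jordan [7] showed that efficient estimators with sparse output cannot avoid a dependence on the restricted eigenvalue, assuming $\mathrm{NP}\not\subset\mathrm{P/poly}$. Lin, Mirrokni and Woodruff [8] obtained a condition-number barrier for sparse least squares under a small-set expansion hypothesis. For Ising models, Galanis, Kalavasis and Kandiros [12] located the spectral threshold for efficient sampling. To our knowledge, no earlier result identifies the best factor within which the Bernoulli–Gaussian MMSE can be approached efficiently.

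In this work we find that factor, including its leading constant. Let $\lambda$ be as in the abstract, and let $G\to0$. Over normalized dictionaries with $D^TD\succeq(1-\delta)I$, and in the worst case over $y$, it is
$$(2+o(1))\,\lambda^{-2}\ln(1/G),$$
unless $\mathrm{NP}=\mathrm{RP}$. It is attained by BP with a ridge term, also known as the elastic net [4], even against the oracle. The lower bound places no restriction on the form of the estimate. We also show that the logarithmic MAP bound of [1] turns into a power law for every $\delta>0$.

The lower bound uses several known ideas. It starts from witness isolation [13] and the strong PCPs of Paradise [14]; stable instances of this kind were used for clustering in [15]. Variables are simulated by large, weakly coupled blocks, as in [12], and linear constraints are imposed through a projection, as in [19]. We use a Sherali–Adams lift [16] and a conditioning argument in the spirit of [17, 18].

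The main difficulty is that the constant $\lambda^{-2}$ requires large hidden coefficients. For $\lambda<1/2$ they are so large that the posterior prefers the average of two disjoint solutions to either one. We must therefore exclude partial competing solutions as well as complete ones. We do so by weighting the levels of the lift harmonically.

Section 2 describes the model, and Section 3 proves the upper bound. Section 4 constructs the hard dictionaries. Section 5 derives the lower bound and analyzes MAP, and Section 6 concludes.

## 2. Background

### 2.1 The Signal Model

We use the model of [1] with equal atom probabilities. The dictionary $D\in\mathbb R^{n\times m}$ has unit-norm columns. Each index belongs to the support $S$ independently with probability $P$. The entries of $x$ on $S$ are independent $\mathcal N(0,\sigma_x^2)$, and $v\sim\mathcal N(0,\sigma^2I)$. Put
$$c^2=\frac{\sigma_x^2}{\sigma_x^2+\sigma^2},\qquad G=\frac{P\sqrt{1-c^2}}{1-P},\qquad L=\ln\frac1G,\qquad \tau=\sqrt{2L}.$$
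We assume $G<1$ throughout.

For $0<\delta\le1$, let $\mathcal D_\delta$ be the set of such dictionaries, of all sizes, with $D^TD\succeq(1-\delta)I$. Let $\lambda=1-c^2\delta$. The class $\mathcal D_1$ contains all normalized dictionaries, including redundant ones.

### 2.2 The Oracle, MAP and MMSE Estimators

We rescale the problem, which does not affect error ratios:
$$u=\frac{x}{c\sigma},\qquad A=(1-c^2)I+c^2D^TD,\qquad b=\frac c\sigma D^Ty,\qquad J(u)=\tfrac12u^TAu-b^Tu .$$
Then $A$ has unit diagonal and $A\succeq\lambda I$. The posterior of $u$ is proportional to
$$e^{-J(u)}\prod_{i=1}^m\Big(\delta_0(du_i)+G\,\frac{du_i}{\sqrt{2\pi}}\Big),\tag{1}$$
where $\delta_0$ is the unit mass at zero.

Let $A_S$ be the principal submatrix on $S$, and let $\hat u_S$ minimize $J$ among vectors supported on $S$. Given $S$ and $y$, the vector $u$ is Gaussian with mean $\hat u_S$ and covariance $A_S^{-1}$ on $S$. Integrating (1) gives
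$$P(S\mid y)\propto t_S:=G^{|S|}(\det A_S)^{-1/2}e^{-J(\hat u_S)}.\tag{2}$$
The oracle returns $\hat u_S$ for the true support. MAP returns $\hat u_M$, where $M$ maximizes $t_S$. MMSE returns the posterior mean.

### 2.3 Estimator Performance

All expectations $E$ are conditional on $y$. We write $\mathrm{MSE}(\hat u)=E\|\hat u-u\|_2^2$. Since $\operatorname{trace}A_S=|S|$, we have $\operatorname{trace}A_S^{-1}\ge|S|$, and so
$$E|S|\le E\operatorname{trace}A_S^{-1}=\mathrm{MSE}^{Oracle}\le\mathrm{MSE}^{MMSE}.\tag{3}$$

In computational statements, $P,\sigma,\sigma_x,\delta$ are fixed rational numbers. An *efficient estimator* is a possibly randomized algorithm that receives rational $D\in\mathcal D_\delta$ and $y$, and runs in time polynomial in their bit length. It is *within a factor $r$* of the MMSE if, on every input, its output satisfies $\mathrm{MSE}(\hat u)\le r\,\mathrm{MSE}^{MMSE}$ with probability at least a fixed positive constant. The same terminology applies to the oracle.

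## 3. A Convex Estimator for a General Dictionary

Define $\hat u^{BP}=\arg\min_u J(u)+\tau\|u\|_1$. In the original variables, this minimizes
$$\frac{\|y-Dx\|_2^2}{2\sigma^2}+\frac{\|x\|_2^2}{2\sigma_x^2}+\frac{\tau}{c\sigma}\|x\|_1 .$$
We will show that a posterior sample nearly satisfies the optimality conditions of this program. The following standard fact turns this into an error bound.

**Lemma 1.** *For every $u$ and every $s\in\tau\,\partial\|u\|_1$,*
$$\|u-\hat u^{BP}\|_2\le\lambda^{-1}\|s-(b-Au)\|_2 .$$

*Proof.* Write $\hat u=\hat u^{BP}$. Then $b-A\hat u\in\tau\,\partial\|\hat u\|_1$, so monotonicity of the subdifferential gives $\langle s-b+A\hat u,\,u-\hat u\rangle\ge0$. Hence
$$\langle s-b+Au,\,u-\hat u\rangle\ge(u-\hat u)^TA(u-\hat u)\ge\lambda\|u-\hat u\|_2^2 .$$
Now apply Cauchy–Schwarz. $\square$

**Theorem 2.** *For every $D\in\mathcal D_\delta$ and every $y$,*
$$\mathrm{MSE}(\hat u^{BP})\le\frac{(\tau+1)^2+1}{\lambda^2}\,\mathrm{MSE}^{Oracle}.$$

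*Proof.* Draw $u$ from (1). Let $r=b-Au$, and let $s$ be the point of $\tau\,\partial\|u\|_1$ nearest to $r$.

Fix $i$, condition on the other coordinates, and put $t=b_i-\sum_{j\ne i}A_{ij}u_j$, so that $r_i=t-u_i$. By (1), $u_i\sim\mathcal N(t,1)$ with some probability $g$, and $u_i=0$ otherwise, where $g/(1-g)=Ge^{t^2/2}$.

In the first case, $r_i$ is standard normal and $|s_i|=\tau$. This case contributes at most $g(\tau+1)^2$ to the conditional mean of $(s_i-r_i)^2$.

In the second case, $|s_i-r_i|=\zeta:=(|t|-\tau)_+$. If $\zeta>0$, then $Ge^{t^2/2}\ge e^{\zeta^2/2}$. This case therefore contributes $(1-g)\zeta^2\le g\zeta^2e^{-\zeta^2/2}\le g$.

Averaging and summing over $i$ gives $E\|s-r\|_2^2\le[(\tau+1)^2+1]\,E|S|$. Lemma 1 and (3) complete the proof. $\square$

The proof uses only $Ge^{\tau^2/2}\ge1$. We may thus increase $\tau$ by an arbitrarily small amount to make the program in $x$ rational. It is a convex quadratic program, so the estimator is efficient [20].

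## 4. Construction of Hard Dictionaries

Fix $0<\kappa<\lambda^{-2}$. Our goal is to exclude the factor $\kappa\tau^2=2\kappa\ln(1/G)$. Choose positive rationals $\mu,\xi,\eta$, with $\sqrt\mu$ also rational, such that
$$\lambda<\mu<1,\qquad \mu^{-1}<\xi^2<\mu^{-2},\qquad \kappa<(1-\eta)\xi^2 .$$
Set $\theta=\min\{\eta/2,\ (1-\mu\xi)/\xi\}$.

The remaining constants will be chosen in the order $W,K,\tau,\gamma,N_0$. None depends on the formula being encoded.

### 4.1 Stable Constraint Systems

We use the following theorem of Paradise [14]. Every NP relation has a *smooth strong canonical PCP of proximity*. This is a polynomial-time verifier that uses logarithmically many random bits and makes a constant number of nonadaptive queries to an alleged witness and an alleged proof. It has three properties:

- Each valid witness has a canonical proof, and this pair is always accepted.
- Any pair is rejected with probability at least a positive constant times its distance from the nearest valid witness with its canonical proof. The distance is the larger of the two relative Hamming distances, and is $1$ if no witness exists.
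- Within each of the two strings, all positions are equally likely to be queried.

Apply this to the satisfiability of a Boolean formula $\varphi$. Regard the bits of both strings as variables. Each random string of the verifier gives a constraint $e$ on at most $d$ variables, where $d$ is an absolute constant. Let $\mathcal C$ be the list of these constraints.

We analyze two cases. If $\varphi$ has exactly one satisfying assignment, let $\alpha^*$ be that assignment together with its canonical proof. An assignment to the variables of $e$ is then called *wrong* if it differs from $\alpha^*|_e$. If $\varphi$ is unsatisfiable, every such assignment is called wrong.

**Proposition 3.** *There is an absolute constant $C_0$ such that, in both cases, every assignment $\alpha$ satisfies*
$$\Pr_{e\in\mathcal C}(\alpha|_e\text{ is wrong})\le C_0\Pr_{e\in\mathcal C}(\alpha\text{ violates }e).$$

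*Proof.* In the uniquely satisfiable case, the third property and a union bound show that the left side is at most $2d$ times the distance of $\alpha$ from $\alpha^*$. The second property then gives the claim. In the unsatisfiable case it gives the claim directly. $\square$

### 4.2 The Lifted System

A *label* of $e$ is an assignment to its variables that satisfies it. A label $a$ of a tuple $T=(e_1,\dots,e_k)\in\mathcal C^k$ consists of one label for each entry. It is *wrong* if one of its entries is wrong.

For $1\le k\le K$, introduce real unknowns $p_T(a)$, and give the empty tuple the value $1$. We impose three families of linear equations:

1. $p_T(a)$ is invariant under simultaneous permutations of $T$ and $a$.
2. $\sum_{a'}p_{(T,e)}(a,a')=p_T(a)$ for every $e$.
3. For each variable $i$, the sum $\sum_{a':\,a'_i=1}p_{(T,e)}(a,a')$ is the same for all $e$ that read $i$.

In the last two families, $T$ has length between $0$ and $K-1$. Each vector $p_T$ sums to $1$, but may have negative entries. In the uniquely satisfiable case, the indicators of the labels of $\alpha^*$ form a solution $p^*$.

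Call a label *heavy* if $p_T(a)\ge\theta$. Let $n_k$ be the average, over $T\in\mathcal C^k$, of the number of heavy wrong labels. Let $\Delta(p_T)$ be the $\ell_1$ distance from $p_T$ to the nearest standard basis vector, and let $\bar\Delta$ be its average over $\mathcal C^K$.

The next lemma is the central step. What matters is that its constant does not depend on $K$, whereas $\sum_{k\le K}1/k$ is unbounded.

**Lemma 4.** *There is a constant $C_1$, depending only on $\theta$, such that in both cases every solution satisfies*
$$\sum_{k=1}^K\frac{n_k}{k}\le C_1\bar\Delta .$$

*Proof.* Let $\Phi(t)=1-e^{-|t|}$. This function is 1-Lipschitz, and
$$\Phi(t)+\Phi(t')-\Phi(t+t')\ge\Phi(t)\Phi(t')\ge0 .\tag{4}$$

Fix a tuple $T$ of length $k-1$ and a label $a$ of $T$. Write $f_0=p_T(a)$. For a set $U$ of labels of $e$, write $f_e(U)=\sum_{a'\in U}p_{(T,e)}(a,a')$.

Call $e$ *split* if some $U$ has $|f_e(U)|\ge\theta/8$ and $|f_0-f_e(U)|\ge\theta/8$. Let $s$ be the fraction of split constraints. By (4),
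$$\operatorname{avg}_e\sum_{a'}\Phi(f_e(a'))-\Phi(f_0)\ge s\,\Phi(\theta/8)^2 .\tag{5}$$

We claim that at most a fraction $(1+C_0)s$ of the constraints have a wrong label $a'$ with $f_e(a')\ge\theta$. If $|f_0|\le\theta/2$, every such constraint is split, and the claim follows.

Suppose that $|f_0|>\theta/2$, and let $e$ be unsplit. Every set $U$ is then either *small*, meaning $|f_e(U)|<\theta/8$, or *large*, meaning $|f_e(U)-f_0|<\theta/8$. A large set has $|f_e(U)|>3\theta/8$, so a disjoint union of two small sets is small. The set of all labels is not small, so some singleton $\{a_e\}$ is large. There is only one, because the union of two large singletons would be neither small nor large. Thus a set is large exactly when it contains $a_e$, and only $a_e$ can have value at least $\theta$.

Define an assignment $\alpha$ by setting $\alpha_i=1$ exactly when $|f_e(\{a':a'_i=1\})|>\theta/4$ for a constraint $e$ that reads $i$. By the third family of equations, the choice of $e$ is immaterial. Every unsplit $e$ has $\alpha|_e=a_e$, so $\alpha$ violates at most a fraction $s$ of the constraints. By Proposition 3, it is wrong on at most a fraction $C_0s$. This proves the claim.

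Put $C_1=2^d(1+C_0)/\Phi(\theta/8)^2$ and
$$\Psi_k=\operatorname{avg}_{T\in\mathcal C^k}\sum_a\Phi(p_T(a)).$$
Combine the claim with (5), sum over $a$, and average over $T$. The average number of heavy labels at level $k$ whose last entry is wrong is then at most $C_1(\Psi_k-\Psi_{k-1})$. By permutation invariance, the same bound holds for each of the $k$ entries. Hence
$$n_k/k\le C_1(\Psi_k-\Psi_{k-1}).$$
The sum telescopes to $C_1(\Psi_K-\Phi(1))$. This is at most $C_1\bar\Delta$, because $\Phi$ is 1-Lipschitz. $\square$

### 4.3 The Block Penalty

Each unknown will be represented by the mean of a block of coefficients. The effective cost of such a mean will be
$$\rho(t)=\begin{cases}|t|-\frac{1-\mu}{2}t^2,&|t|\le1,\\[2pt] \frac12(1+\mu t^2),&|t|\ge1.\end{cases}$$
At amplitude $1/\sqrt\mu$, this cost favors basis vectors. To make this precise, put $\psi_0(t)=\rho(t/\sqrt\mu)-t$ and $\nu=(1-\sqrt\mu)^2/2$.

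**Lemma 5.** *We have $\psi_0\ge0$, and $\psi_0(t)\ge t^2/8$ for $|t|\ge2$. Every real vector $q$ with sum $1$ satisfies*
$$\Delta(q)\le\frac{36}{\nu}\sum_a\psi_0(q_a).$$

*Proof.* Direct substitution gives $\psi_0(t)=(t-1)^2/2$ for $t\ge\sqrt\mu$. It also gives $\psi_0(t)\ge\nu t$ for $0\le t\le\sqrt\mu$, and $\psi_0(t)\ge|t|+t^2/2$ for $t<0$. This proves the first two claims, and shows that $\psi_0(t)\ge\nu\min\{|t|,(t-1)^2\}$.

Let $\Sigma=\sum_a\min\{|q_a|,(q_a-1)^2\}$, let $U=\{a:q_a>1/2\}$, and let $s=\sum_{a\notin U}|q_a|$. Then $s\le2\Sigma$.

If $|U|=1$, then $\Delta(q)\le2s$. If $U$ is empty, then $s\ge1$ and $\Delta(q)\le1+s\le2s$.

If $|U|\ge2$, then $\sum_{a\in U}q_a\le1+s$, so $\Delta(q)\le2+2s$. Moreover, either $s\ge1/2$ or some $q_a$ lies in $(1/2,3/4)$. In both situations $\Sigma\ge1/16$. Thus $\Delta(q)\le36\Sigma$ in every case. $\square$

Choose an integer $W\ge1+18C_1/(\mu\nu)$. Then choose $K$ so large that $H=\sum_{k\le K}1/k$ satisfies
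$$\xi^2(\theta H+2C_1)+W/\mu<\eta\xi^2H,\qquad \kappa(H+W+1)<(1-\eta)\xi^2H .\tag{6}$$

Let $N=K!\,|\mathcal C|^KN_0$, where $N_0$ is a positive integer. We map a solution $p$ to a vector $z\in\mathbb R^m$ made of two kinds of blocks:

- **Main blocks.** For each $k\le K$, each $T\in\mathcal C^k$ and each label $a$, take $N/(k|\mathcal C|^k)$ coordinates equal to $\xi p_T(a)$.
- **Guard blocks.** For each $T\in\mathcal C^K$ and each label $a$, take $NW/|\mathcal C|^K$ coordinates equal to $p_T(a)/\sqrt\mu$.

Let $\mathcal A$ be the affine space of these vectors. Each block has at least $N_0$ coordinates, and $m\le2^{dK}(H+W)N$.

In the uniquely satisfiable case, let $w^*$ be the image of $p^*$, and let $S^*$ be its support. Then
$$|S^*|=N(H+W),\qquad\|w^*\|_2^2\ge N\xi^2H .\tag{7}$$
In the rest of this subsection, $C$ denotes constants that may depend on everything chosen up to $K$, but not on $\tau,\gamma,N_0$ or $\varphi$. Write $R(z)=\sum_i\rho(z_i)$.

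**Lemma 6.** *If $\varphi$ is uniquely satisfiable, every $z\in\mathcal A$ satisfies*
$$\|z-w^*\|_1+\|z-w^*\|_2^2\le C\,[R(z)-R(w^*)].$$

*Proof.* Let $\psi(t)=\rho(t)-\mu\xi t$. This function is nonnegative for $t\le1-\mu\xi$ and concave on $[0,1]$. For $t\ge1$ it equals
$$\tfrac\mu2(t-\xi)^2+\tfrac12(1-\mu\xi^2).$$
Its global minimum is therefore $\psi(\xi)\ge-1/(2\mu)$.

Each $p_T$ sums to $1$, so
$$\sum_a\rho(\xi p_T(a))-\rho(\xi)=\sum_a\psi(\xi p_T(a))-\psi(\xi).$$
The correct label contributes at least $\psi(\xi)$ to the last sum. A wrong label that is not heavy contributes at least $0$, since $\xi\theta\le1-\mu\xi$. A heavy wrong label contributes at least $-1/(2\mu)$.

Let $\Gamma=\operatorname{avg}_{T\in\mathcal C^K}\sum_a\psi_0(p_T(a))$. Since $\rho(1/\sqrt\mu)=1$, the guard blocks contribute exactly $NW\Gamma$ to $R(z)-R(w^*)$. Lemmas 4 and 5 now give
$$\frac{R(z)-R(w^*)}{N}\ge W\Gamma-\frac1{2\mu}\sum_k\frac{n_k}k\ge\Big(W-\frac{18C_1}{\mu\nu}\Big)\Gamma\ge\Gamma .\tag{8}$$

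It remains to bound the distances by $CN\Gamma$. Let $T\in\mathcal C^K$. If the basis vector nearest to $p_T$ has a wrong label, then either $\Delta(p_T)\ge1/2$ or that label is heavy. Therefore
$$\operatorname{avg}_T\|p_T-p_T^*\|_1\le5\bar\Delta+2n_K\le(5+2KC_1)\bar\Delta\le C\Gamma .$$
For $t^*\in\{0,1\}$, Lemma 5 gives $(t-t^*)^2\le3|t-t^*|+18\psi_0(t)$. Hence also $\operatorname{avg}_T\|p_T-p_T^*\|_2^2\le C\Gamma$.

An entry at a lower level is a sum of at most $2^{dK}$ entries of any extension of its tuple to level $K$. Averaging over extensions gives both bounds at every level. Summing over the blocks and using (8) completes the proof. $\square$

We now pass from block means to individual coefficients. Let $B$ be the orthogonal projection that replaces each coordinate by the mean of its block. For $w$ vanishing outside $S$, define
$$F(S,w)=\tfrac12\big(\|w\|_2^2+|S|\big)-\tfrac{1-\mu}2\|Bw\|_2^2+\tfrac\gamma2\operatorname{dist}(Bw,\mathcal A)^2 ,$$
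where the distance is Euclidean. The nonzero entries of $w^*$ exceed $1$, so $F^*:=F(S^*,w^*)=R(w^*)$.

**Lemma 7.** *There are constants $C_2,C_3$, independent of $\tau,\gamma,N_0$ and $\varphi$, with the following property. If $\varphi$ is uniquely satisfiable and $\gamma\ge C_3$, then every such pair $(S,w)$ satisfies*
$$\|w-w^*\|_2^2+|S\triangle S^*|\le C_2\,[F(S,w)-F^*+C_3m/\gamma].$$

*Proof.* Let $z=Bw$, let $z'$ be its nearest point in $\mathcal A$, and let $\ell=\|z-z'\|_2$.

The function $\rho(t)+\frac{1-\mu}2t^2$ is convex, and its value at $w_i$ is at most $\frac12(w_i^2+\mathbf 1_{i\in S})$. Jensen's inequality on each block gives
$$F(S,w)\ge R(z)+\gamma\ell^2/2 .$$

Also, $\rho(t)\ge\rho(t')-|t-t'|(1+|t'|)$ for all $t,t'$. Thus $R(z)\ge R(z')-\ell\,(C\sqrt m+\|z'-w^*\|_2)$, and
$$F(S,w)-F^*\ge R(z')-R(w^*)+\frac\gamma4\ell^2-\frac C\gamma\big(m+\|z'-w^*\|_2^2\big).$$
Let $X$ denote the bracket in the statement. If $C_3$ is large enough, Lemma 6 yields
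$$\|z'-w^*\|_1+\|z'-w^*\|_2^2+\gamma\ell^2+m/\gamma\le CX .$$
Since $\|z-z'\|_1\le\sqrt m\,\ell\le\gamma\ell^2+m/\gamma$, it follows that $\|z-w^*\|_1+\|z-w^*\|_2^2\le CX$.

Expanding $F$ around $w^*$, and using $\|w^*\|_\infty\le\xi$, we get
$$\tfrac12\big(\|w-w^*\|_2^2+|S|-|S^*|\big)=F(S,w)-F^*-\mu\langle w^*,z-w^*\rangle+\tfrac{1-\mu}2\|z-w^*\|_2^2-\tfrac\gamma2\ell^2\le CX .$$
Every $i\in S^*\setminus S$ has $(w_i-w_i^*)^2\ge1/\mu$, so $|S^*\setminus S|\le\mu\|w-w^*\|_2^2$. Consequently
$$(1-\mu)\|w-w^*\|_2^2+|S\setminus S^*|\le CX .$$
The last two inequalities prove the lemma. $\square$

### 4.4 The Dictionary and Its Posterior

The following construction applies to any $\varphi$ for which $\mathcal A$ is nonempty. Let $w^\circ$ be the point of least norm in $\mathcal A$. Let $\Pi$ project onto the block-constant vectors that are orthogonal to $\mathcal A-w^\circ$. Both are computed by Gaussian elimination. Set
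$$A_0=I-(1-\mu)B+\gamma\Pi,\qquad b_0=\gamma\tau w^\circ .$$
Since $\operatorname{dist}(Bw,\mathcal A)=\|\Pi w-w^\circ\|_2$, every $u$ vanishing outside $S$ satisfies
$$\tfrac12u^TA_0u-b_0^Tu+L|S|=\tau^2F(S,u/\tau)+\text{const}.\tag{9}$$

From here on, $O(\cdot)$ may depend on $\tau$ and $\gamma$, but not on $N_0$ or $\varphi$. The eigenvalues of $A_0$ belong to $\{\mu,1,\mu+\gamma\}$. Since $A_0-I=B(A_0-I)B$, this matrix has rank at most $m/N_0$ and entries $O(1/N_0)$.

The matrix $I+(A_0-I)/c^2$ has least eigenvalue at least $1-(1-\mu)/c^2>1-\delta$. The columns of its positive square root have norms $1+O(1/N_0)$. Normalize these columns, and replace each by a rational unit vector within distance $1/(mN_0)$, using stereographic projection. Call the resulting square matrix $D$.

Then $\|A-A_0\|=O(1/N_0)$. For large $N_0$, the dictionary $D$ is invertible, belongs to $\mathcal D_\delta$, and has mutual coherence $O(1/N_0)$. Finally, choose a rational $y$ with $\|b-b_0\|_2\le1/N_0$. The whole construction takes polynomial time.

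**Lemma 8.** *For every sufficiently large $\tau$, and for $\gamma$ and then $N_0$ sufficiently large, every uniquely satisfiable $\varphi$ gives*
$$E\|u-\tau w^*\|_2^2\le N(H+W+1).$$

*Proof.* For every $S$, the eigenvalues of $A_S$ lie in $[\lambda,\gamma+2]$, and all but $m/N_0$ of them are $1+O(1/N_0)$. Hence
$$\ln\det A_S=O(m/N_0),\qquad \operatorname{trace}A_S^{-1}=|S|+O(m/N_0).\tag{10}$$

Since $\|w^\circ\|_2\le\|w^*\|_2$, we have $\|\hat u_S\|_2\le\|b\|_2/\lambda=O(\sqrt m)$. Replacing $(A,b)$ by $(A_0,b_0)$ therefore changes $J(\hat u_S)$ and $J(\tau w^*)$ by $O(m/N_0)$. Using (2), (9), (10) and $J(\hat u_{S^*})\le J(\tau w^*)$, we obtain
$$-\ln P(S\mid y)\ge\ln\frac{t_{S^*}}{t_S}\ge\tau^2\,[F(S,\hat u_S/\tau)-F^*]-O(m/N_0).$$

The mean of the left side is the entropy of $S$. This is at most its cross-entropy with the distribution $e^{-a|S\triangle S^*|}/(1+e^{-a})^m$, and hence at most $aE|S\triangle S^*|+me^{-a}$. Taking $a=\tau^2/(2C_2)$ and applying Lemma 7 gives
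$$E\|\hat u_S-\tau w^*\|_2^2+\frac{\tau^2}2E|S\triangle S^*|\le C_2m\Big(e^{-\tau^2/(2C_2)}+\frac{C_3\tau^2}\gamma\Big)+O(m/N_0).\tag{11}$$

By (10),
$$E\|u-\tau w^*\|_2^2\le|S^*|+E\|\hat u_S-\tau w^*\|_2^2+E|S\triangle S^*|+O(m/N_0).$$
The ratio $m/N$ is bounded independently of $\tau,\gamma,N_0$. By (11), taking $\tau$, then $\gamma$, then $N_0$ large makes the terms after $|S^*|$ sum to at most $N$. Now use (7). $\square$

## 5. Performance Analysis

### 5.1 A Lower Bound for Efficient Estimators

On the instances just constructed, the MMSE is about one unit per active atom, while most active coefficients have size $\tau\xi$. An estimator within a factor $\kappa\tau^2$ of the MMSE must therefore correlate with $w^*$. A linear program can detect this correlation.

**Theorem 9.** *Fix $\sigma,\sigma_x$, $\delta\in(0,1]$ and $0<\kappa<\lambda^{-2}$. There is $P_0>0$ such that the following holds for every fixed $P<P_0$. If an efficient estimator on $\mathcal D_\delta$ is within a factor $2\kappa\ln(1/G)$ of the MMSE, then $\mathrm{NP}=\mathrm{RP}$.*

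*This remains true if the dictionaries are required to be square and invertible, with mutual coherence below any fixed positive number.*

*Proof.* Choose $P_0$ so small that, for all $P<P_0$, Lemma 8 applies and
$$(\sqrt\kappa+1/\tau)^2(H+W+1)\le(1-\eta)\xi^2H .\tag{12}$$
This is possible by (6).

Given $\varphi$, construct the polytope $\mathcal A_+=\{z\in\mathcal A:z\ge0\}$, and reject if it is empty. Otherwise construct $(D,y)$ and run the estimator. Its output $\hat x$ is a positive multiple of $\hat w=\hat u/\tau$. By linear programming, find $\tilde z\in\mathcal A_+$ maximizing $\langle\hat x,z\rangle$. Accept if and only if
$$\|\tilde z\|_2^2\ge\eta N\xi^2H .$$

Suppose that $\varphi$ is unsatisfiable, so that all labels are wrong. For $z\in\mathcal A_+$, each $p_T$ is a probability vector. Thus $\bar\Delta\le2$, and $\|p_T\|_2^2$ is at most $\theta$ plus the number of heavy labels. Lemma 4 and (6) give
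$$\|z\|_2^2/N\le\xi^2(\theta H+2C_1)+W/\mu<\eta\xi^2H .$$
The procedure rejects, whatever the estimator returns.

Suppose that $\varphi$ is uniquely satisfiable and the estimator meets its guarantee. Lemma 8 bounds both $E\|u-\tau w^*\|_2^2$ and $\mathrm{MSE}^{MMSE}$ by $N(H+W+1)$. The triangle inequality in mean square gives
$$\|\hat u-\tau w^*\|_2\le(\sqrt\kappa\,\tau+1)\sqrt{N(H+W+1)} .$$
By (7) and (12), $\|\hat w-w^*\|_2^2\le(1-\eta)\|w^*\|_2^2$. Hence $\hat w\ne0$, and
$$\langle\hat w,\tilde z\rangle\ge\langle\hat w,w^*\rangle\ge\tfrac12\big(\|\hat w\|_2^2+\eta\|w^*\|_2^2\big)\ge\sqrt\eta\,\|\hat w\|_2\|w^*\|_2 .$$
Therefore $\|\tilde z\|_2^2\ge\eta\|w^*\|_2^2\ge\eta N\xi^2H$, and the procedure accepts.

The randomized polynomial-time reduction of Valiant and Vazirani [13] keeps unsatisfiable formulas unsatisfiable. It maps a satisfiable formula to a uniquely satisfiable one with inverse-polynomial probability. Composing it with our procedure and repeating polynomially many times places SAT in RP.

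The statement about coherence follows by increasing $N_0$. $\square$

**Corollary 10.** *Assume $\mathrm{NP}\ne\mathrm{RP}$, fix $\sigma,\sigma_x$ and $\delta\in(0,1]$, and let $P\to0$. The infimum of the factors attained by efficient estimators on $\mathcal D_\delta$ is*
$$(2+o(1))\,\lambda^{-2}\ln(1/G),$$
*both relative to the oracle and relative to the MMSE.*

*Proof.* Combine Theorems 2 and 9 with (3). $\square$

### 5.2 MAP Performance Bound

We next consider the exact MAP estimator, disregarding its computational cost. The following result needs no complexity assumption.

**Theorem 11.** *Fix $\sigma,\sigma_x$ and $\delta\in(0,1]$. As $P\to0$,*
$$\sup_{D\in\mathcal D_\delta,\ y}\ \frac{\mathrm{MSE}^{MAP}}{\mathrm{MSE}^{Oracle}}=\Theta\big(G^{-(1-\lambda)}\ln(1/G)\big).$$

*Proof.* Write $\epsilon=1-\lambda$. We begin with the upper bound.

Let $r(S)=b-A\hat u_S$, which vanishes on $S$. For $i\notin S$, let $a\in(0,1]$ be the Schur complement of $A_S$ in $A_{S\cup\{i\}}$. Then
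$$t_{S\cup\{i\}}/t_S=Ga^{-1/2}e^{r_i(S)^2/(2a)}\ge Ge^{r_i(S)^2/2}.\tag{13}$$
For the MAP support $M$, this implies $\|r(M)\|_\infty\le\tau$. Lemma 1 then gives
$$\|\hat u_M-\hat u^{BP}\|_2^2\le\tau^2|M|/\lambda^2 .\tag{14}$$
Summing (13) against the posterior also gives $E\sum_{i\notin S}Ge^{r_i(S)^2/2}\le E|S|$.

To bound $|M|$, let $L'=L+\frac12\ln\lambda$, and take $P$ small enough that $\lambda L'\ge1$. We have $t_M\ge t_S$, $\det A_M\ge\lambda^{|M|}$ and $\det A_S\le1$. Together with $A\succeq\lambda I$, these give
$$L'|M|-L|S|\le J(\hat u_S)-J(\hat u_M)\le\frac1\lambda\sum_{i\in M\setminus S}\frac{r_i(S)^2}2 .$$
Apply $t\le\lambda L'-1+e^{t-\lambda L'}$ to each summand and take expectations. Since $e^{-\lambda L'}\le2G^\lambda$, we obtain
$$|M|\le(L+2G^{-\epsilon})\,E|S| .$$
With (3), (14) and Theorem 2, this proves the upper bound.

For the lower bound, take a square dictionary with
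$$D^TD=I-\frac\delta m(\mathbf 1\mathbf 1^T-I).$$
It is invertible and belongs to $\mathcal D_\delta$. Choose $y$ so that all entries of $b$ equal $b_1>0$, where $b_1^2/2=\lambda L+m^{-1/2}$. We let $m\to\infty$ with $P$ fixed.

If $|S|=\alpha m$, the nonzero entries of $\hat u_S$ equal $b_1/(1-\epsilon\alpha+\epsilon/m)$. Also $\ln\det A_S=O(1)$ and $\operatorname{trace}A_S^{-1}\le|S|+1/\lambda$. Thus
$$\ln t_S=\frac{\alpha}{1-\epsilon\alpha}\Big(\sqrt m-m\epsilon L(1-\alpha)\Big)+O(1).$$
This is $\sqrt m/\lambda+O(1)$ at $\alpha=1$, and is at most $O(1)$ when $1-\alpha\ge1/(\epsilon L\sqrt m)$. Hence $|M|/m\to1$, and the squared nonzero entries of $\hat u_M$ tend to $2L/\lambda$.

There are $e^{mh(\alpha)+O(\ln m)}$ supports of size $\alpha m$, where $h$ is the binary entropy in nats. The posterior of $|S|/m$ therefore concentrates near the maximizers of
$$f(\alpha)=h(\alpha)-\epsilon L\,\frac{\alpha(1-\alpha)}{1-\epsilon\alpha}.$$
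Let $g=G^\epsilon$. Then $f(g)\ge h(g)-\epsilon Lg\ge g(1-g)>0$. Since $h\le\ln2$, every maximizer satisfies $\epsilon L\min\{\alpha,1-\alpha\}\le2\ln2$.

Fix $1<\omega<1/\lambda$. For large $L$, a maximizer with $\alpha>1/2$ would have $\alpha/(1-\epsilon\alpha)\ge\omega$. This would give
$$f(\alpha)\le h(1-\alpha)-\omega\epsilon L(1-\alpha)\le\ln(1+g^\omega)<g(1-g),$$
which is impossible. A maximizer with $\alpha\le1/2$ satisfies
$$0<f(\alpha)\le\alpha\,[\ln(e/\alpha)-\epsilon L+2\ln2],$$
so $\alpha\le4eg$.

Consequently, both $E|S|$ and $\mathrm{MSE}^{Oracle}$ are at most $(4eg+o(1))m$. The coordinates in $M\setminus S$ alone give
$$\mathrm{MSE}^{MAP}\ge(2L/\lambda)(1-4eg-o(1))\,m .$$
The ratio of these bounds has order $L/g$, as required. $\square$

### 5.3 The Bounds – A Summary

The table lists the worst-case factors as $P\to0$. The unitary column follows from [1]. The first two entries of the last column assume $\mathrm{NP}\ne\mathrm{RP}$.

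| Ratio | Unitary | $\mathcal D_\delta$, fixed $\delta>0$ |
|---|---|---|
| Best efficient estimator / MMSE | $1$ | $\sim2\lambda^{-2}\ln(1/G)$ |
| Best efficient estimator / oracle | $\sim2\ln(1/G)$ | $\sim2\lambda^{-2}\ln(1/G)$ |
| MAP / oracle | $\sim2\ln(1/G)$ | $\Theta(G^{-(1-\lambda)}\ln(1/G))$ |

For unrestricted normalized dictionaries, $\delta=1$, and the optimal efficient factor is asymptotic to $2(1+\sigma_x^2/\sigma^2)^2\ln(1/G)$.

## 6. Summary and Conclusions

We have studied how far the measurement-by-measurement guarantees of [1] extend beyond unitary dictionaries. A convex estimator retains a logarithmic gain-factor, with leading constant $2\lambda^{-2}$. Unless $\mathrm{NP}=\mathrm{RP}$, this constant is optimal among efficient estimators, and comparing with the MMSE instead of the oracle does not reduce it. Exact MAP loses a power of $1/G$, so in this sense the convex program is better than the estimator it is commonly used to approximate.

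The lower bounds concern worst-case measurements, and do not address the average error under the model. The dictionaries in Theorem 9 have spectral norm bounded independently of the dimension, but this norm need not be close to $1$. The optimal constant when both ends of the spectrum are constrained is left open.
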